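# Generative Models of Huge Functions Under Structured Entry Access

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Livni-Navon and Reingold asked for efficient generative models that are indistinguishable from one exponentially large object. Their models fool distinguishers that see a random entry, and they proved that distinguishers choosing their own entries cannot be fooled in general. We show that two broad classes of entry queries can be fooled.

Consider non-adaptive distinguishers that make a constant number of queries to a function with $n$-bit inputs and a constant-size range. Suppose the queries are uniform strings with independent coordinates and pairwise correlations bounded away from $\pm1$. Alternatively, suppose they are pairwise independent affine forms over a group such as $\mathbb F_2^n$ or $\mathbb Z_N$. For any $2^{\mathrm{poly}(n)}$ such distinguishers of polynomial size, every function has an $\varepsilon$-indistinguishable model of size $n^{O(\log(1/\varepsilon))}$. When all distinguishers use one fixed query distribution on the Boolean cube with i.i.d. coordinates, no condition on the correlations is needed. In that case a model with constant error can be learned in polynomial time from entry access and an efficient auditor with constant advantage.

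We also show that the exponent must grow with the number of queries, and that pairwise independence cannot be weakened to uniformity. Over groups of prime order with efficient addition, polynomial-size constant-error models for the queries $(x,y,x+y)$ always exist if and only if discrete logarithms have polynomial-size circuits.

## 1 Introduction

A pseudorandom function [GGM86] is useful because an algorithm may inspect it at related places of its own choosing and still mistake it for a random function. The implementations of huge random objects by Goldreich, Goldwasser and Nussboim [GGN10] have the same guarantee. In both cases the thing being imitated is a known distribution.

Hu, Livni-Navon and Reingold [HLR23] proposed imitating a single unknown object instead. Their starting point is the regularity lemma of Trevisan, Tulsiani and Vadhan [TTV09]. It gives every function $f^*$ an efficient model that fools bounded distinguishers shown a random pair $(x,f^*(x))$. They also showed that the guarantee of a pseudorandom function is out of reach: if every point $x$ has a distinguisher that asks for $f^*(x)$, the learner must read all of $f^*$.

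Most tests used to study functions lie between these two extremes. The linearity test [BLR93] reads $x$, $y$ and $x+y$. Other tests read an affine subspace, an arithmetic progression, or several noisy copies of one string. Each query is random, and the information lies in how the answers relate to one another. Drawing every entry independently from a learned predictor can destroy this information. For example, a parity always passes the linearity test, whereas a function with independent fair entries passes about half the time.

| | Target | Access given to the distinguisher |
|---|---|---|
| [GGM86, GGN10] | a known distribution | entries of its choice |
| [TTV09, HLR23] | one arbitrary function | a random entry |
| This paper | one arbitrary function | several correlated entries |

*Table 1: Targets and access types for which efficient models are known.*

### 1.1 Overall Goal: Fooling Correlated Queries

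A distinguisher $D$ draws $(x_1,\dots,x_k)$ from a distribution that we call its *pattern*. It then applies a circuit to the queries and the answers. Let $\mathrm{acc}_D(f)$ be its acceptance probability on $f$. Given $f^*:X\to\Sigma$ and a class $\mathcal D$, we want a distribution $M$ over efficiently computable functions such that

$$\big|\mathrm{acc}_D(f^*)-\mathbb E_{f\sim M}\,\mathrm{acc}_D(f)\big|\le\varepsilon\qquad\text{for all }D\in\mathcal D. \tag{1}$$

For a fixed pattern, known methods can simulate the $k$ answers if the simulator sees all $k$ queries [JP14]. A model has to answer each query without seeing the others.

This difference matters even for one distinguisher. Let $D$ be a constant-query PCP verifier for a NEXP-complete language [BFL91, ALMSS98], and let $f^*$ be a correct proof. An efficient model would then be a short proof of a NEXP statement. So we must expect any positive result to depend on the structure of the pattern.

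### 1.2 Our Results

#### Every Function Has a Small Model

We first allow each distinguisher its own pattern, subject to one of two conditions. In a *$\rho$-noisy product* pattern on $\{0,1\}^n$, the coordinates are independent and each query is uniform. Also, any two queries differ in each coordinate with probability between $\rho$ and $1-\rho$. In a *pairwise independent affine* pattern, the tuple of queries is uniform on a coset of a subgroup, and every pair of queries is uniform.

**Theorem 1.1** (Informal statement of Theorem 4.1). *Let $\mathcal D$ be a finite class of non-adaptive $k$-query distinguishers of size $s$ with $\rho$-noisy product patterns. Every $f^*:\{0,1\}^n\to\Sigma$ has a model satisfying (1) of size*

$$\mathrm{poly}(s,\log|\mathcal D|)\cdot n^{O(\rho^{-1}\log(k|\Sigma|/\varepsilon))}.$$

*The same holds, with $\rho=1/k$, for pairwise independent affine patterns over $\mathbb F_p^m$ or $\mathbb Z_N$ with $n$-bit elements.*

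The theorem assumes nothing about $f^*$ and uses no cryptography. Even self-correction procedures, which recover a low-degree polynomial at a worst-case point, are allowed as distinguishers.

One consequence is that constant-query PCP verifiers with these patterns, a constant alphabet and a constant gap only recognize languages in MA (Corollary 4.4). Another is an approximate form of the truthfulness studied in [HLR23]. Suppose $\mathcal D$ contains a tester that accepts $f^*$ with probability at least $1-\varepsilon$, and rejects functions far from some property with probability at least $1/2$. By (1), the model generates a function far from that property with probability at most $4\varepsilon$.

For the proof, we replace $f^*$ by a randomized function that maximizes a regularized acceptance probability. We choose the regularizer so that each entry of the maximizer can be sampled *exactly* from a constant number of other entries. We then apply this self-reduction recursively, using the same randomness for all inputs. Each step erases a constant fraction of the input bits. After $O(\log n)$ steps, the recursion reaches only polynomially many entries over all inputs together, and we store these entries.

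#### Learning the Model

As in [HLR23], learning uses an *auditor*, which is a weak agnostic learner for the distinguishers. Here all distinguishers share one pattern.

**Theorem 1.2** (Informal statement of Theorem 5.1). *Fix a finite alphabet $\Sigma$ and any distribution $\mu_0$ on $\{0,1\}^k$ with rational probabilities. Let $\mathcal D$ be a class of distinguishers with pattern $\mu_0^{\otimes n}$ that has an efficient auditor with error $\varepsilon$ and advantage $\gamma$. Given entry access to any $f^*:\{0,1\}^n\to\Sigma$, one can learn a model with error $2\varepsilon$ in time $n^{O(\log(1/\gamma))}$.*

For example, a distinguisher may draw a constant number of random strings and inspect $f$ at every bitwise combination of them. The theorem extends to larger coordinate alphabets when $\mu_0$ is pairwise-connected and has equal marginals.

The learner cannot compute the maximizer used in Theorem 1.1. It starts from copies of $f^*$ and repeatedly replaces them by noisy best responses to one another. After $O(\log n)$ sweeps, the resulting functions can be evaluated without access to $f^*$.

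Both theorems give polynomial bounds for constant parameters, and quasi-polynomial bounds when $\varepsilon$ and $\gamma$ are inverse polynomial. We do not know whether polynomial dependence on $1/\varepsilon$ is possible. We also do not give a learner in the full generality of Theorem 1.1.

#### Impossibility Results

For $\rho=1/2$, binary answers and constant $\varepsilon$, the exponent $O(\log k)$ in Theorem 1.1 is optimal (Theorem 6.1). Six affine queries that are uniform but not pairwise independent can force superpolynomial size (Theorem 6.2).

The encoding of the domain matters too. Over groups of prime order with efficient addition, the existence of small models for $(x,y,x+y)$ is equivalent to the existence of small circuits for the discrete logarithm (Theorem 6.3). Thus, if discrete logarithms are hard, of two isomorphic groups one can admit efficient models while the other does not.

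### 1.3 Related Work

The framework and the notion of an auditor are those of [HLR23], which builds on [TTV09], multicalibration [HKRR18] and outcome indistinguishability [DKRRY21]. Dwork and Tankala [DT25] use simulators to study testers that receive several independent samples. To our knowledge, Theorems 1.1 and 1.2 are not implied by earlier simulation theorems, even for the pattern $(x,y,x+y)$.

Higher-order Fourier analysis describes the distribution of *answers* on a random affine subspace (see [BFHHL13]). Our distinguishers also compute arbitrary joint functions of the query locations. For general pairwise-connected distributions, Minzer's survey [Min26] discusses the problem of finding an inverse theorem. We neither use nor prove one.

Multi-prover games with independent questions capture only AM [AIM14, BCCFM26]. Corollary 4.4 is a collapse for correlated questions, restricted to constant-size answers.

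Our proofs borrow several ideas. Sampling a regularized best response exactly is due to Dughmi, Hartline, Kleinberg and Niazadeh [DHKN17]. Their sampler uses a random number of samples. We need a fixed number, and obtain it from Bernstein polynomials, a standard tool for Bernoulli factories [NP05]. Composing random maps until they forget their input is the mechanism of coupling from the past [PW96]. The learner uses population dynamics in the style of [MP01] and a primal-dual gradient iteration [AHU58].

## 2 Preliminaries

Throughout, $n\ge2$, the alphabet $\Sigma$ has size $q\ge2$, and error parameters lie in $(0,1/2)$. We write $\Delta_\Sigma$ for the probability vectors on $\Sigma$, with the Euclidean norm. The $c$-th coordinate of a string $x$ is $x(c)$. For $\vec x=(x_1,\dots,x_k)$ we write $f(\vec x)=(f(x_1),\dots,f(x_k))$.

**Distinguishers.** A *$k$-query distinguisher* $D$ consists of a pattern $\mu$, which is a distribution on $X^k$, and a function $g_D:X^k\times\Sigma^k\to[0,1]$. We set

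$$\mathrm{acc}_D(f)=\mathbb E_{\vec x\sim\mu}\,g_D(\vec x,f(\vec x)).$$

It has *size* $s$ if $g_D$ is the acceptance probability of a randomized circuit of size $s$. Circuit size counts input wires.

**Models.** A *model* is the uniform distribution on a list of circuits computing functions $X\to\Sigma$. Its size is their total size. It is *$\varepsilon$-indistinguishable* from $f^*$ with respect to $\mathcal D$ if (1) holds. The lists we construct have length a power of two, so they are ordinary implementations in the sense of [HLR23], with the index as the seed.

**Precision.** Our constructions fix random choices in advance. A choice whose distribution depends on the input is made by comparing its cumulative probabilities with a stored uniform threshold in $[0,1]$. We analyze exact arithmetic. By a union bound over $X$, keeping polynomially many bits changes no comparison on any input, except with exponentially small probability.

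## 3 Choosing an Entry by a Fixed Number of Votes

We want to choose a nearly best symbol from samples. An error in each use of the rule would accumulate over $\log n$ levels of recursion. We therefore need a rule that maximizes a fixed regularized objective exactly.

**Lemma 3.1** (Voting rule). *For every $\eta\in(0,1/2)$ there are $t=\mathrm{poly}(q/\eta)$, a polynomial-time randomized rule $V:\Sigma^t\to\Sigma$, and a $1$-Lipschitz function $H:\Delta_\Sigma\to[-\eta,\eta]$ with the following property. Let $\pi\in\Delta_\Sigma$ have full support, and let $R(\pi)$ be the output distribution of $V$ on $t$ independent samples from $\pi$. Then $R(\pi)$ is the unique maximizer of $r\mapsto\langle\pi,r\rangle+H(r)$ on $\Delta_\Sigma$.*

*Proof.* Put $\lambda=\eta/4$, $\beta=q/\lambda$ and $m=t+1=\lceil2q\beta^2/\lambda\rceil$. Let

$$\psi(u)=\beta^{-1}\ln\sum_a e^{\beta u_a}.$$

This function is convex, its gradient is a probability vector, and $\max_a u_a\le\psi(u)\le\max_a u_a+\lambda$. Each third partial derivative is $\beta^2$ times a joint central moment of three indicators, so it has absolute value at most $\beta^2$.

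Let $N$ be the histogram of the $t$ samples, and let $e_a$ be the $a$-th unit vector. Define

$$d_a=m\big[\psi((N+e_a)/m)-\psi(N/m)\big].$$

We have $0\le d_a\le e^{\beta/m}\,\partial_a\psi(N/m)$, so $\sum_a d_a\le1+\lambda$. The rule $V$ outputs $a$ with probability

$$(1-2\lambda)d_a+\lambda N_a/t+c(N),$$

where $c(N)$ makes these numbers sum to one. It is non-negative because $(1-2\lambda)(1+\lambda)+\lambda\le1$.

Define the polynomials

$$\Psi(\pi)=\sum_{a_1,\dots,a_m}\pi_{a_1}\cdots\pi_{a_m}\,\psi\Big(\frac{e_{a_1}+\dots+e_{a_m}}m\Big),\qquad \Phi(\pi)=(1-2\lambda)\Psi(\pi)+\frac\lambda2\|\pi\|^2.$$

On $\Delta_\Sigma$ we have $\partial_a\Psi(\pi)=m\,\mathbb E\,\psi((N+e_a)/m)$. Therefore

$$R(\pi)-\nabla\Phi(\pi)\ \text{ is a multiple of the all-ones vector.}\tag{2}$$

We next show that $\Phi$ is convex on $\Delta_\Sigma$. Let $u$ be $1/m$ times the histogram of $m-2$ samples from $\pi$. Then

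$$\partial_a\partial_b\Psi(\pi)=m(m-1)\,\mathbb E\,\psi\big(u+(e_a+e_b)/m\big).$$

Take $v$ with $\sum_av_a=0$. Terms depending on at most one of $a,b$ contribute nothing to $v^{\top}\nabla^2\Psi\,v$. So we may replace the quantity inside the expectation by

$$\psi\Big(u+\frac{e_a+e_b}m\Big)-\psi\Big(u+\frac{e_a}m\Big)-\psi\Big(u+\frac{e_b}m\Big)+\psi(u).$$

This is within $2\beta^2/m^3$ of $\partial_a\partial_b\psi(u)/m^2$. Since $\psi$ is convex,

$$v^{\top}\nabla^2\Psi\,v\ge-\frac{2\beta^2}m\|v\|_1^2\ge-\lambda\|v\|^2.$$

The quadratic term of $\Phi$ compensates for this, so $\Phi$ is convex.

The empirical distribution of $m$ samples has expected distance at most $m^{-1/2}\le\lambda$ from $\pi$. Hence $0\le\Psi(\pi)-\max_a\pi_a\le2\lambda$, and so $|\Phi(\pi)-\max_a\pi_a|\le\eta$. Set

$$H(r)=\min_{\sigma\in\Delta_\Sigma}\big[\Phi(\sigma)-\langle\sigma,r\rangle\big].$$

This function is $1$-Lipschitz because $\|\sigma\|\le1$. It is at least $-\eta$ because $\langle\sigma,r\rangle\le\max_a\sigma_a$. Taking $\sigma$ uniform shows that it is at most $\eta$.

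Finally, $\langle\pi,r\rangle+H(r)\le\Phi(\pi)$, with equality exactly when $\pi$ minimizes the convex function $\Phi-\langle\cdot,r\rangle$. Since $\pi$ has full support, this means that $\nabla\Phi(\pi)-r$ is a multiple of the all-ones vector. By (2), that holds exactly when $r=R(\pi)$. ∎

We now specify the votes. A *game* on a finite set $Y$ is a random pair $(\vec y,h)$, where $\vec y\in Y^k$ and $h:\Sigma^k\to[0,1]$. A *mixed assignment* is a map $p:Y\to\Delta_\Sigma$. Its value is

$$\mathrm{val}(p)=\mathbb E\,h(a_1,\dots,a_k),\qquad\text{where }a_j\sim p(y_j)\text{ independently.}$$

Let $I$ be uniform in $[k]$, and let $\nu$ be the distribution of $y_I$. For $\nu(y)>0$, a *vote at $y$* is generated as follows.

1. Draw $(\vec y,h,I)$ conditioned on $y_I=y$.
2. Draw $a_I$ uniformly, and draw $a_j\sim p(y_j)$ independently for $j\ne I$.
3. With probability $h(a_1,\dots,a_k)$, vote for $a_I$. Otherwise vote for a fresh uniform symbol.

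Let $\pi^p(y)$ be the distribution of this vote. Define the potential

$$\varphi(p)=\mathrm{val}(p)+kq\,\mathbb E_{y\sim\nu}H(p(y)).$$

It differs from $\mathrm{val}(p)$ by at most $kq\eta$. Call $C\subseteq Y$ *free* if $h$ is identically zero whenever $y_i,y_j\in C$ for some $i\ne j$.

**Claim 3.2.** *The distribution $\pi^p(y)$ has full support. If $p$ and $p'$ agree outside a free set $C$, then*

$$\varphi(p')-\varphi(p)=kq\sum_{y\in C}\nu(y)\big[U_y(p'(y))-U_y(p(y))\big],\qquad U_y(r)=\langle\pi^p(y),r\rangle+H(r).$$

*Proof.* Let $\theta_a(y)$ be the expectation of $h$ in step 3 given $a_I=a$, and let $\bar\theta(y)$ be its average over $a$. Then

$$\pi^p(y)_a=\big(1+\theta_a(y)-\bar\theta(y)\big)/q\ge1/q^2.$$

Only tuples with exactly one position in $C$ contribute to the change in value. Summing over that position gives

$$\mathrm{val}(p')-\mathrm{val}(p)=k\sum_{y\in C}\nu(y)\,\langle\theta(y),p'(y)-p(y)\rangle.$$

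The entries of $p'(y)-p(y)$ sum to zero, so we may replace $\theta(y)$ by $q\pi^p(y)$. ∎

## 4 Small Models for Product and Affine Queries

**Distinguishers:** We consider two settings, each with $k\ge2$.

- **Product setting.** Here $X=\{0,1\}^n$ and $0<\rho\le1/2$. In each pattern, the $n$ tuples $(x_1(c),\dots,x_k(c))$ are independent, and need not be identically distributed. Each bit $x_i(c)$ is uniform, and $\Pr[x_i(c)\ne x_j(c)]\in[\rho,1-\rho]$ for $i\ne j$.
- **Affine setting.** Here $X$ is an abelian group whose elements are $n$-bit strings, and $\rho=1/k$. There are $b_1,\dots,b_n\in X$ and functions $\beta_c:X\to\{0,1\}$ with $x=\sum_c\beta_c(x)b_c$ for all $x$. Addition and the functions $\beta_c$ have circuits of size $s$. Each pattern is uniform on a coset of a subgroup $\Gamma\le X^k$ whose projection to every pair of positions is all of $X^2$.

The usual binary encodings of $\mathbb F_p^m$ and $\mathbb Z_N$ meet the requirements on $X$ with $s=\mathrm{poly}(n)$.

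**Theorem 4.1.** *In either setting, let $\mathcal D$ be a finite class of $k$-query distinguishers of size at most $s$. Every $f^*:X\to\Sigma$ has a model that is $\varepsilon$-indistinguishable with respect to $\mathcal D$ and has size*

$$\mathrm{poly}(s,\log|\mathcal D|)\cdot n^{O(\rho^{-1}\log(kq/\varepsilon))}.$$

*The implied constants are absolute.*

We deduce the theorem from a one-sided statement.

**Lemma 4.2.** *In either setting, let $\mathcal W$ be a distribution on $k$-query distinguishers of size at most $s$, and write $\mathrm{acc}(f)=\mathbb E_{D\sim\mathcal W}\,\mathrm{acc}_D(f)$. For every $f^*$ and $\xi$, some circuit $f$ of size $\mathrm{poly}(s)\cdot n^{O(\rho^{-1}\log(kq/\xi))}$ satisfies $\mathrm{acc}(f)\ge\mathrm{acc}(f^*)-\xi$.*

*Proof of Theorem 4.1.* Close $\mathcal D$ under negation. Consider the finite zero-sum game in which one player picks $D\in\mathcal D$ and the other picks a circuit $f$ of the size given by Lemma 4.2 for $\xi=\varepsilon/2$. The second player receives $\mathrm{acc}_D(f)-\mathrm{acc}_D(f^*)$.

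By the lemma and the minimax theorem, some distribution on these circuits has expected payoff at least $-\varepsilon/2$ against every $D$. Closure under negation makes this bound two-sided. By Hoeffding's inequality and a union bound, some list of $O(\varepsilon^{-2}\log(2|\mathcal D|))$ samples from the distribution satisfies (1). ∎

### 4.1 Step 1: Forgetting the Input

A *chart* is a map $\phi:X\to X$ described by $n$ components, as follows.

- In the product setting, $\phi(x)(c)=u_c(x(c))$ for functions $u_c:\{0,1\}\to\{0,1\}$. Component $c$ is *dead* if $u_c$ is constant.
- In the affine setting, $\phi(x)=v_0+\sum_{c=1}^n\beta_c(x)v_c$ for elements $v_0,\dots,v_n\in X$. Component $c\ge1$ is *dead* if $v_c=0$.

The other components are *live*. The identity is a chart, and every chart has a circuit of size $\mathrm{poly}(s,n)$. A chart with $\ell$ live components takes at most $2^\ell$ values.

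**Claim 4.3.** *For every allowed pattern $\mu$, position $i$ and chart $\phi$, there are random charts $\phi_1,\dots,\phi_k$ with $\phi_i=\phi$ such that:*

1. *For every $x$, the tuple $(\phi_1(x),\dots,\phi_k(x))$ has distribution $\mu$ conditioned on $x_i=\phi(x)$.*
2. *For each $j\ne i$, the dead components of $\phi$ are dead in $\phi_j$. The live ones become dead independently, each with probability at least $\rho$.*

*Proof.* In the product setting, do the following independently for each coordinate $c$ and bit $b$. Draw $z^{c,b}\in\{0,1\}^k$ from the $c$-th coordinate of $\mu$, conditioned on its $i$-th entry being $b$. Let the $c$-th component of $\phi_j$ be $b\mapsto z_j^{c,u_c(b)}$.

The first property follows from independence of the coordinates. The new component is constant if $u_c$ is constant or if $z_j^{c,0}=z_j^{c,1}$. The latter event has probability $2r(1-r)\ge\rho$, where $r=\Pr[x_i(c)\ne x_j(c)]$.

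In the affine setting, draw $z^0$ from $\mu$ conditioned on $z^0_i=v_0$. For each dead component $c$, let $z^c=0\in\Gamma$. For each live component $c$, independently choose a uniform position $j(c)\ne i$. Then fix $z^c\in\Gamma$ with $z^c_i=v_c$ and $z^c_{j(c)}=0$, which exists by the assumption on pairs. Set

$$\phi_j(x)=z^0_j+\sum_c\beta_c(x)z^c_j.$$

For fixed $x$, adding $\sum_c\beta_c(x)z^c\in\Gamma$ is a bijection from the coset elements with $i$-th entry $v_0$ to those with $i$-th entry $\phi(x)$. This proves the first property. The second holds because $\Pr[j(c)=j]=1/(k-1)$. ∎

### 4.2 Step 2: Unfolding a Fixed Point

*Proof of Lemma 4.2.* Let $\kappa$ be the probability that two queries coincide. It is at most $k^2(1-\rho)^n$ in the product setting and at most $k^2/|X|$ in the affine setting. If $\kappa>\xi/4$, then $|X|\le(4k^2/\xi)^{1/\rho}$, and a table of $f^*$ meets the size bound. So assume $\kappa\le\xi/4$.

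Define a game on $X$ by drawing $D\sim\mathcal W$ and its queries $\vec x$. Take $h=g_D(\vec x,\cdot)$ if the queries are distinct, and $h=0$ otherwise. Then $\nu$ is uniform and every singleton is free.

Apply Lemma 3.1 with $\eta=\xi/(8kq)$. Let $p$ maximize the continuous function $\varphi$ over all mixed assignments. Comparing $p$ with $f^*$ gives

$$\mathrm{val}(p)\ge\mathrm{val}(f^*)-2kq\eta\ge\mathrm{acc}(f^*)-\xi/2.\tag{3}$$

By Claim 3.2, each $p(y)$ maximizes $U_y$. Uniqueness in Lemma 3.1 now gives

$$p(y)=R(\pi^p(y))\qquad\text{for all }y\in X.\tag{4}$$

For every chart $\phi$ and depth $d$, we construct a random circuit $C_{\phi,d}$ such that

$$C_{\phi,d}(x)\sim p(\phi(x))\qquad\text{for each fixed }x.\tag{5}$$

For $d=0$, store a sample from $p(y)$ for each $y$ in the image of $\phi$, and look up $\phi(x)$.

For $d>0$, apply $V$ to $t$ independently constructed votes. To construct one vote, draw $D\sim\mathcal W$, a uniform position $i$, and charts $\phi_1,\dots,\phi_k$ from Claim 4.3. On input $x$, use the queries $\phi_1(x),\dots,\phi_k(x)$. For $j\ne i$, obtain $a_j$ from an independent copy of $C_{\phi_j,d-1}$. Complete the vote as in Section 3. All random choices are stored in the circuit.

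Every query of every distinguisher is uniform, so conditioning on the value of $x_I$ does not change the distribution of $(D,I)$. By Claim 4.3 and induction, each vote has distribution $\pi^p(\phi(x))$. Equation (4) then proves (5).

Take $T=\lceil\rho^{-1}\ln n\rceil$ and consider $C_{\mathrm{id},T}$. Its recursion tree has $O((tk)^T)$ nodes. At any given leaf, the number of live components is stochastically dominated by $\mathrm{Bin}(n,1/n)$. The expected number of entries in that leaf's table is therefore at most $(1+1/n)^n\le e$. The expected size of the circuit is $(tk)^T\,\mathrm{poly}(s,n,t,k)$.

It remains to make the answers to different queries independent. Let $K$ be the least power of two with $K\ge4k^2/\xi$. Draw a pairwise independent hash function $\chi:X\to[K]$ and independent copies $C^1,\dots,C^K$ of $C_{\mathrm{id},T}$. Put $f(x)=C^{\chi(x)}(x)$.

When the queries have distinct hash values, their answers are independent with distributions $p(x_j)$. By (3),

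$$\mathbb E\,\mathrm{acc}(f)\ge\mathrm{val}(p)-k^2/K\ge\mathrm{acc}(f^*)-3\xi/4.$$

Replace $f$ by a constant function whenever its size exceeds $4/\xi$ times its expected size. By Markov's inequality this costs at most $\xi/4$. Some outcome then has the required acceptance probability. It also has the required size, because $t=\mathrm{poly}(kq/\xi)$. ∎

**Corollary 4.4.** *Fix $k,q,\rho$ and constants $c_1>c_0$. Suppose a language has a polynomial-time verifier that randomly selects a distinguisher from one of the two settings, with $n$ and $s$ polynomial, and runs it on a proof $f:X\to\Sigma$. Suppose members have a proof accepted with probability at least $c_1$, and all proofs for non-members are accepted with probability at most $c_0$. Then the language is in $\mathrm{MA}$.*

*Proof.* Merlin sends the circuit from Lemma 4.2 with $\xi=(c_1-c_0)/3$. Arthur estimates its acceptance probability. Any circuit defines a proof, so soundness is preserved. ∎

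## 5 Learning Models for Product Queries

**Distinguishers:** Fix a finite set $\Omega$ with $|\Omega|\ge2$ and a distribution $\mu_0$ on $\Omega^k$ with rational probabilities. Let $X=\Omega^n$. All distinguishers in $\mathcal D$ use the pattern $\mu=\mu_0^{\otimes n}$. We assume that one of the following holds.

- **Boolean case.** $\Omega=\{0,1\}$, and $\mu_0$ is arbitrary.
- **Connected case.** The $k$ marginals of $\mu_0$ are equal. For all $i\ne j$, the support of $(\omega_i,\omega_j)$ under $\omega\sim\mu_0$ is a connected bipartite graph on two copies of $\Omega$.

Constants in this section may depend on $\mu_0$ and $q$. For real functions on $X^k\times\Sigma^k$, we use the inner product

$$\langle u,v\rangle=\mathbb E_{\vec x\sim\mu}\sum_{\vec a}u(\vec x,\vec a)\,v(\vec x,\vec a).$$

Let $P_f(\vec x,\vec a)=\mathbf 1[f(\vec x)=\vec a]$, so that $\mathrm{acc}_D(f)=\langle g_D,P_f\rangle$. Write $P^*=P_{f^*}$. A *predictor* is a function $\hat P$ for which each $\hat P(\vec x,\cdot)$ is a probability vector. A predictor sees all $k$ queries, so it need not correspond to any model.

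**Auditor:** An $(\varepsilon,\gamma,\delta')$-auditor has oracle access to $f^*$ and to a predictor $\hat P$. It returns either "pass" or an oracle-free circuit computing a function $g:X^k\times\Sigma^k\to[-1,1]$ in binary. With probability at least $1-\delta'$, its answer is correct in the following sense.

- If it passes, then $|\langle g_D,P^*-\hat P\rangle|\le\varepsilon$ for all $D\in\mathcal D$.
- If it returns $g$, then $\langle g,P^*-\hat P\rangle\ge\gamma$.

For an explicit polynomial-size list of deterministic distinguishers, sampling gives an efficient auditor with $\gamma=\varepsilon/2$.

**Theorem 5.1.** *In either case, let $\gamma\le\varepsilon$ and $\delta'\le c\delta^2\gamma^4$, where $c>0$ is a sufficiently small constant. Suppose $\mathcal D$ has an $(\varepsilon,\gamma,\delta')$-auditor with running time $W_1$ and output size $W_2$. Then there is a learner that, given entry access to any $f^*:X\to\Sigma$, outputs a $2\varepsilon$-indistinguishable model with probability at least $1-\delta$. Its running time and the size of its model are, respectively,*

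$$\mathrm{poly}(W_1,\log(1/\delta))\cdot n^{O(\log(1/\gamma))}\qquad\text{and}\qquad\mathrm{poly}(W_2)\cdot n^{O(\log(1/\gamma))}.$$

The main ingredient is an algorithmic counterpart of Lemma 4.2. It allows each payoff to depend on the functions produced earlier, without compounding their cost.

**Lemma 5.2.** *For every $L$ and $\xi$, there is an algorithm with entry access to $f^*$ that runs for $L$ rounds as follows. In round $\ell$ it receives an adaptively chosen payoff $G_\ell:X^k\times\Sigma^k\to[0,1]$. The payoff is given by a circuit of size $W$ whose inputs are $\vec x$, $\vec a$ and the values $F_1(\vec x),\dots,F_{\ell-1}(\vec x)$. The algorithm returns an oracle-free circuit $F_\ell:X\to\Sigma$ such that, conditioned on the past,*

$$\mathbb E\,\langle G_\ell,P_{F_\ell}\rangle\ge\langle G_\ell,P^*\rangle-\xi.$$

*Its total expected running time is $\mathrm{poly}(W)\cdot n^{O(\log(L/\xi))}$.*

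*Proof of Theorem 5.1.* Let $Q=q^k$. Let $\alpha$ be the largest power of $1/2$ that is at most $\varepsilon\gamma/(80Q)$. Put $L=\alpha^{-2}$ and $\xi=\alpha^2/2$.

Start with the uniform predictor $\hat P_1$ and with $w_1=0$. For $\ell=1,\dots,L$, do the following.

1. Audit $\hat P_\ell$. Let $g_\ell$ be the returned function, or $0$ if the auditor passes.
2. Obtain $F_\ell$ from Lemma 5.2 with the payoff $G_\ell=(1+\alpha w_\ell)/2$.
3. With $\Pi$ denoting Euclidean projection onto the probability vectors, separately for each $\vec x$, set
$$\hat P_{\ell+1}=\Pi\big(\hat P_\ell+\alpha(g_\ell-w_\ell)\big),\qquad w_{\ell+1}=w_\ell+\alpha(\hat P_\ell-P_{F_\ell}).$$

The candidate model is uniform on $F_1,\dots,F_L$.

Pointwise, $|w_\ell|\le\alpha L=1/\alpha$, so $G_\ell$ takes values in $[0,1]$. To compute it, run the recurrences at the single tuple $\vec x$. Each step increases bit lengths only additively. Thus $G_\ell$ has the required form, with $W=\mathrm{poly}(W_2,L,n)$. Lemma 5.2 gives

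$$\mathbb E\,\langle w_\ell,P^*-P_{F_\ell}\rangle\le2\xi/\alpha=\alpha.$$

Suppose for now that the auditor is always correct. Let $J_\ell$ count the rounds before $\ell$ in which it did not pass, and put

$$Z_\ell=\|\hat P_\ell-P^*\|^2+\|w_\ell\|^2+2\alpha\gamma J_\ell.$$

Projection does not increase the distance to $P^*$. Expand the two squares in $Z_{\ell+1}$. The term $2\alpha\langle g_\ell,\hat P_\ell-P^*\rangle$ pays for any increase in $J_\ell$, and the two terms $\pm2\alpha\langle w_\ell,\hat P_\ell\rangle$ cancel. This leaves

$$Z_{\ell+1}\le Z_\ell+2\alpha\langle w_\ell,P^*-P_{F_\ell}\rangle+\alpha^2\big(\|g_\ell-w_\ell\|^2+\|\hat P_\ell-P_{F_\ell}\|^2\big).$$

The last parenthesis is at most $2Q+2Z_\ell+2$. Hence

$$\mathbb EZ_{\ell+1}+Q+2\le(1+2\alpha^2)(\mathbb EZ_\ell+Q+2).$$

Since $Z_1\le1$, we obtain $\mathbb EZ_{L+1}\le e^2(Q+3)\le20Q$. So $Z_{L+1}\le80Q$ with probability at least $3/4$.

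Estimate $\|w_{L+1}\|^2$ to within $10Q$ by sampling. Accept the candidate if the estimate is at most $90Q$ and $2\alpha\gamma J_{L+1}\le80Q$. The update of $w_\ell$ gives

$$\frac1L\sum_\ell P_{F_\ell}=\frac1L\sum_\ell\hat P_\ell-\alpha w_{L+1}.$$

Therefore an accepted candidate satisfies, for every $D\in\mathcal D$,

$$\Big|\Big\langle g_D,\frac1L\sum_\ell P_{F_\ell}-P^*\Big\rangle\Big|\le\varepsilon+\frac{J_{L+1}}L+\alpha\sqrt Q\,\|w_{L+1}\|\le\varepsilon+\frac{40Q\alpha}\gamma+10Q\alpha\le2\varepsilon.$$

Abort an attempt if the algorithm of Lemma 5.2 exceeds eight times its expected time bound. This also bounds the model size and the cost of evaluating each predictor. An attempt still succeeds with probability at least $1/2$, so $O(\log(1/\delta))$ attempts suffice.

These attempts make $O(\gamma^{-4}\log(1/\delta))$ auditor calls. Couple each call with one conditioned on being correct. A union bound over the calls and the sampling estimates completes the proof. ∎

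We now prove Lemma 5.2 in three steps.

### 5.1 Step 1: Cells and Moves

In the Boolean case, two queries may always be complements of each other. Passing from one to the other then forgets nothing, so we treat them as a single variable.

Define the *cell* $[x]$ to be $\{x,\bar x\}$ in the Boolean case and $\{x\}$ in the connected case. Let $Y$ be the set of cells. Listing the values on a cell in lexicographic order identifies functions $X\to\Sigma$ with functions $Y\to A$, where $A$ is $\Sigma^2$ or $\Sigma$, respectively.

In the Boolean case, call positions $i,j$ *equivalent* if $\omega_i\oplus\omega_j$ is constant under $\mu_0$. In the connected case, distinct positions are inequivalent. Reorder the positions so that $1,\dots,k'$ represent the equivalence classes. Every query then lies in one of the cells $[x_1],\dots,[x_{k'}]$.

The probability $\kappa$ that two of these cells coincide is exponentially small in $n$. If $\kappa>\xi/4$, then $|X|\le\xi^{-O(1)}$, and we can read all of $f^*$ and return it. So assume $\kappa\le\xi/4$.

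A *resampler* consists of independent tuples $z^{i,c,b}$, for $i\le k'$, $c\le n$ and $b\in\Omega$. The tuple $z^{i,c,b}$ is drawn from $\mu_0$ conditioned on $\omega_i=b$, or from $\mu_0$ itself if that event has probability zero. Define $r_{ij}:X\to X$ by

$$r_{ij}(x)(c)=z_j^{i,c,x(c)}.$$

For every possible value $x$ of the $i$-th query, $(r_{i1}(x),\dots,r_{ik}(x))$ has distribution $\mu$ conditioned on $x_i=x$.

A *move* of the resampler is a map $Y\to Y$ of the form $y\mapsto[r_{ij}(x)]$. Here $i,j\le k'$ are distinct, and $x$ is either always the first or always the last element of $y$. A resampler has at most $2k^2$ moves.

**Claim 5.3.** *There is $T=O(\log n)$ with the following property. Take $T$ independent resamplers and one move from each, with the indices of the moves fixed in advance. In expected time $\mathrm{poly}(n)$, one can list a set containing the image of the composition of these moves.*

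*Proof.* Each move applies a map $r_{ij}$ to the previous output or, in the Boolean case, possibly to its complement. There are at most $2^T$ ways to insert the complements, and each gives a coordinatewise map $X\to X$. It suffices to list the images of these maps.

We show that there are constants $d$ and $\zeta>0$ such that any $d$ consecutive steps make a given coordinate constant with probability at least $\zeta$.

In the Boolean case, take $d=1$. If $\omega_i$ is constant, then $z_j^{i,c,0}$ and $z_j^{i,c,1}$ have the same distribution. If not, their supports still intersect, since disjoint supports would make $\omega_i\oplus\omega_j$ constant. Either way, they are equal with positive probability.

In the connected case, let $\sigma$ be the common marginal. For a nonempty proper subset $S\subset\Omega$, let $S'$ be its neighborhood in the support graph of $(\omega_i,\omega_j)$. Then $\sigma(S')\ge\sigma(S)$. Equality would mean that no edge joins $\Omega\setminus S$ to $S'$, which contradicts connectivity. So the measure of the reachable set increases strictly until that set is $\Omega$.

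Every symbol can therefore reach every symbol in exactly $d=2^{|\Omega|}$ steps, whichever pairs $(i,j)$ are used. Fix a target symbol. At each step, assign to every symbol that can still reach the target a successor that can also reach it. The resamplers make all these choices with probability at least $\mu_{\min}^{d|\Omega|}$, where $\mu_{\min}$ is the least positive probability in $\mu_0$. In that event the coordinate becomes constant.

Take $T=d\lceil\zeta^{-1}\ln n\rceil$. In each coordinatewise map, the coordinates are independent, and each is non-constant with probability at most $1/n$. The image is a product set of expected size at most $(1+|\Omega|/n)^n=O(1)$. Finally, $2^T=\mathrm{poly}(n)$. ∎

### 5.2 Step 2: Replacing the Target by Best Responses

Let $K$ be the least power of two with $K\ge4k^2/\xi$. Apply Lemma 3.1 to the alphabet $A$ with $\eta=\xi/(8k|A|)$, obtaining $t$ and $V$. Put $m=\lceil(8k|A|T/\xi)^2\rceil$.

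In round $\ell$, draw a pairwise independent coloring $\chi:Y\to[K]$. Define a game of arity $k'$ on $Y$ by drawing $\vec x\sim\mu$ and setting $y_i=[x_i]$. Values in $A$ for these cells determine the answers to all $k$ queries. If the $k'$ cells have distinct colors, let $h$ be the payoff $G_\ell(\vec x,\cdot)$ of those answers. Otherwise let $h=0$.

Each color class is free. Averaging over $\chi$ gives

$$\mathbb E\,\mathrm{val}(f^*)\ge\langle G_\ell,P^*\rangle-\kappa-k^2/K\ge\langle G_\ell,P^*\rangle-\xi/2.\tag{6}$$

**Learning algorithm:** For each color, maintain a *population* of $m$ functions $Y\to A$. At the start of the round, all of them are $f^*$. Let $p(y)$ be the empirical distribution of the values at $y$ of the population of color $\chi(y)$.

Perform $T$ *sweeps*. A sweep goes through the colors in order, replacing each population by $m$ independently generated functions.

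A new function applies $V$ to $t$ votes. For each vote, store a fresh resampler and fresh coins. For each position $j\le k'$ and each color, also store a pointer to an independent uniform member of the current population of that color. At a cell $y$, the vote is computed as follows.

1. Choose a pair $(i,x)$ with $i\le k'$ and $x\in y$, with probability proportional to $\Pr_\mu[x_i=x]$.
2. Set $x_j=r_{ij}(x)$ for all $j\le k$.
3. For $j\le k'$ with $j\ne i$, obtain $a_j$ by evaluating at $[x_j]$ the member stored for position $j$ and color $\chi([x_j])$.
4. Draw $a_i$ uniformly and complete the vote as in Section 3.

At cells with $\nu(y)=0$, the function takes a fixed value.

After the last sweep, *keep* one uniform member of each population, independently. Define $F_\ell(y)$ to be the value at $y$ of the kept function of color $\chi(y)$.

**Claim 5.4.** *Conditioned on the past, $\mathbb E\,\langle G_\ell,P_{F_\ell}\rangle\ge\langle G_\ell,P^*\rangle-\xi$.*

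*Proof.* Consider replacing the population of a color class $C$, which changes $p$ to $p'$. Fix $y\in C$ with $\nu(y)>0$. The values of the $m$ new functions at $y$ are independent samples from $R(\pi^p(y))$. Hence

$$\mathbb E\,\|p'(y)-R(\pi^p(y))\|\le m^{-1/2}.$$

The function $U_y$ is $2$-Lipschitz and is maximized at $R(\pi^p(y))$. Claim 3.2 therefore gives

$$\mathbb E\,\varphi(p')\ge\varphi(p)-2k|A|\,\nu(C)/\sqrt m.$$

Over all sweeps, the expected loss in potential is at most $2k|A|T/\sqrt m\le\xi/4$. Passing between potential and value at the start and the end costs at most $2k|A|\eta=\xi/4$. With (6), the final $p$ satisfies $\mathbb E\,\mathrm{val}(p)\ge\langle G_\ell,P^*\rangle-\xi$.

Given the final populations, the values of $F_\ell$ on cells $y_i$ of distinct colors are independent with distributions $p(y_i)$. All other tuples contribute zero to $\mathrm{val}(p)$ and a non-negative amount to $\langle G_\ell,P_{F_\ell}\rangle$. The claim follows. ∎

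### 5.3 Step 3: An Implementation That Does Not Use the Target

Each generated function is defined in terms of earlier ones, and expanding these definitions completely would be too expensive. We cut every expansion at depth $T$.

A *call* of a generated function $f$ is a pair $(f',\tau)$. Here $\tau$ is a move of one of the resamplers of $f$. The function $f'$ is either a member to which $f$ points or a function kept in an earlier round. To compute $f(y)$, it suffices to know $f'(\tau(y))$ for all its calls, together with the values at $y$ itself of the functions kept in earlier rounds. The kept functions are needed to evaluate the payoff.

Let the *bundle* of $f$ consist of $f$ and all functions kept in earlier rounds. It contains the bundle of each of its members. So, given the answers to all calls of its members, we can evaluate the whole bundle at $y$ in order of creation. The number of these calls is at most

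$$B=(LK+1)\cdot2k^2t\cdot(k+L)K=\mathrm{poly}(L/\xi).$$

In particular, $B$ depends on neither $n$ nor the population size.

A *chain* from $f=f_0$ is a sequence $(f_1,\tau_1),\dots,(f_r,\tau_r)$ in which each $(f_j,\tau_j)$ is a call of a member of the bundle of $f_{j-1}$. A chain stops if it reaches $f^*$.

**Implementation:** When $f$ is created, enumerate its at most $B^T$ chains of length $T$. For each one, use Claim 5.3 to list a set containing the image of $\tau_T\circ\dots\circ\tau_1$, and store a table of $f_T$ on that set. The entries come from querying $f^*$, or from the implementation of $f_T$, which was built earlier.

To evaluate $f(y)$, expand calls to depth $T$ and read the tables. If a shorter chain reaches $f^*$, query $f^*$. One evaluation takes time $B^T\,\mathrm{poly}(W,n,B)$.

*Proof of Lemma 5.2.* Claim 5.4 gives the payoff guarantee. It remains to bound the time and to show that $F_\ell$ needs no oracle.

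The indices of all pointers and all kept members are chosen independently of the resamplers and the payoffs. Condition on these indices, which fixes the set of chains.

In a chain, the function whose resampler supplies $\tau_j$ was created after $f_j$. The function whose resampler supplies $\tau_{j+1}$ lies in the bundle of $f_j$, so it was created no later than $f_j$. Thus the moves of a chain come from distinct, independent resamplers, and Claim 5.3 applies.

There are $LTKm$ generated functions. Each has at most $B^T$ tables, of expected size $\mathrm{poly}(n)$. The total expected time is therefore

$$LTKm\cdot B^{2T}\cdot\mathrm{poly}(W,n,B)=\mathrm{poly}(W)\cdot n^{O(\log(L/\xi))}.$$

Finally, give $f^*$ rank $0$, and give rank $e$ to every function created in sweep $e$ of its round. Kept functions have rank $T$. Every member of the bundle of $f$ has rank at least that of $f$, and a call lowers rank by at most one.

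Hence no chain from a kept function reaches $f^*$ in fewer than $T$ steps. Evaluating a kept function uses only its stored data. Writing that data and the evaluation procedure into a circuit gives an oracle-free circuit for $F_\ell$, within the same expected time bound. ∎

## 6 Impossibilities

The first two results use a counting argument. Suppose that for any two targets in a family $\mathcal F$, some $D\in\mathcal D$ always accepts one and always rejects the other. Then a model with error below $1/2$ can serve only one target. There are $2^{O(S\log S)}$ models of size at most $S$. So some target requires a size $S$ with $S\log S=\Omega(\log|\mathcal F|)$.

**The Exponent Must Grow with the Number of Queries.** This follows from the standard self-correction of low-degree polynomials.

**Theorem 6.1.** *Let $1\le d\le n$ and $k=2^{d+1}-1$. There is a class of $2^n$ distinguishers of size $O(kn)$ in the product setting, with $k$ queries and $\rho=1/2$, for which the following holds. For some $f^*:\{0,1\}^n\to\{0,1\}$, every model with error below $1/2$ has size $S$ with $S\log S=\Omega\big(\binom nd\big)$.*

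*Proof.* For $a\in\mathbb F_2^n$, the distinguisher $D_a$ draws uniform $z_1,\dots,z_{d+1}$. It queries $a+\sum_{i\in I}z_i$ for every nonempty $I\subseteq[d+1]$, and accepts if the answers have odd sum. The coordinates of this pattern are independent, and its queries are pairwise independent and uniform.

If $f^*$ has degree at most $d$, its derivatives of order $d+1$ vanish. The answers then sum to $f^*(a)$. Apply the counting argument to the polynomials of degree at most $d$. ∎

**Uniform Queries Are Not Enough.** Here we use matching-vector codes [Efr12]. Grolmusz [Gro00] constructed vectors $u_i,v_i\in\mathbb Z_6^h$, for $i\le K=\exp(\Omega(\log^2h/\log\log h))$, such that $\langle u_i,v_j\rangle=0$ if and only if $i=j$.

**Theorem 6.2.** *Let $X=\mathbb Z_6^h$, $n=3h$ and $\Sigma=\mathbb F_7$. There is a class of at most $2^n$ six-query distinguishers of size $O(n)$, each with uniform queries and a pattern uniform on a coset, for which some target requires size $n^{\Omega(\log n/\log\log n)}$ at any error below $1/2$.*

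*Proof.* The distinguisher $D_i$ draws a uniform $x$ and queries $x+ru_i$ for $r=0,\dots,5$. It accepts if the answers have nonzero sum. For $J\subseteq[K]$, let

$$f_J(x)=\sum_{j\in J}3^{\langle x,v_j\rangle}\in\mathbb F_7.$$

Since $3$ has order six in $\mathbb F_7$, the sum $\sum_{r=0}^53^{r\langle u_i,v_j\rangle}$ is nonzero exactly when $i=j$. Thus $D_i$ always accepts $f_J$ if $i\in J$, and always rejects it otherwise. Apply the counting argument to these $2^K$ targets. ∎

**The Encoding of the Group Matters.** The affine setting requires an efficient way to express elements in terms of generators. For groups of prime order, this requirement is necessary.

We use a theorem of Akavia, Goldwasser and Safra [AGS03]. Given $\theta>0$ and query access to $F:\mathbb Z_N\to\{0,1\}$, a randomized algorithm runs in time $\mathrm{poly}(\log N,1/\theta)$ and outputs a list of frequencies. With probability at least $2/3$, the list contains every $r$ whose normalized Fourier coefficient satisfies $|\hat F(r)|\ge\theta$.

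**Theorem 6.3.** *For each $n$, let $X_n$ be a group of prime order with generator $b$, whose elements are $n$-bit strings and whose addition has polynomial-size circuits. The following are equivalent.*

1. *For every constant $\varepsilon$ and polynomial $s$, there is a polynomial $S$ such that every $f^*:X_n\to\{0,1\}$ has a model of size $S(n)$ that is $\varepsilon$-indistinguishable to all size-$s(n)$ distinguishers with pattern $(x,y,x+y)$.*
2. *Discrete logarithms to the base $b$ have polynomial-size circuits.*

*Proof.* Assume the second statement. Take $b_c=2^{c-1}b$, and let $\beta_c(x)$ be the $c$-th bit of the discrete logarithm of $x$. There are $2^{\mathrm{poly}(n)}$ distinguishers of size $s(n)$, so Theorem 4.1 gives the first statement.

Now assume the first statement, and let $N=|X_n|$. We may suppose $N>100$, since small groups can be tabulated. Define $f^*(ab)=1$ exactly when $N/3<a<2N/3$. Consider the two acceptance probabilities

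$$\alpha(f)=\Pr[f(x)=1],\qquad\tau(f)=\Pr[f(x)=f(y)=f(x+y)=1].$$

We have $\alpha(f^*)\ge0.32$ and $\tau(f^*)=0$. A polynomial-size model with error $0.01$ thus has $\mathbb E\,\alpha\ge0.3$ and $\mathbb E\,\tau\le0.01$. By Jensen's inequality, one of its circuits $f$ satisfies $\alpha(f)^3-\tau(f)\ge0.01$.

Put $F(a)=f(ab)$. Then

$$\tau(f)=\alpha(f)^3+\sum_{r\ne0}|\hat F(r)|^2\hat F(r).$$

By Parseval's identity, some $r\ne0$ has $|\hat F(r)|\ge0.01$. Take $f$ and $r$ as advice.

Given $x=eb$ with $e\ne0$, we can efficiently evaluate $z\mapsto f(zx)=F(ez)$. Its Fourier coefficient at $re$ is $\hat F(r)$. The algorithm of [AGS03] therefore lists $re$ with probability at least $2/3$. Divide each listed frequency by $r$ modulo $N$, and test whether the result is the logarithm of $x$. After $O(n)$ repetitions, one fixed choice of coins works for all $x$. This gives a polynomial-size circuit. ∎
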